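\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\kl}{\operatorname{kl}}

\title{Near-Optimal Client Corruption for Sparse Attacks on Vertical Federated Learning: Non-Adaptive Sample Complexity through Mixtures of Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who can corrupt $C\le M/2$ of the $M$ clients in vertical federated learning (VFL) must choose among $\binom MC$ corruption patterns. We show that a near-optimal pattern can be found without trying most of them. Our main results concern \emph{$r$-sparse} attacks, which perturb at most $r$ of the corrupted clients on any one sample, for a constant $r$. The top model and the dependence between clients are arbitrary. Suppose the adversary observes which groups of at most $r$ corrupted clients can flip the current sample. If $C/M$ is bounded below, $\eps$ is small, and $M$ is at least a large multiple of $\log(1/\eps)$, then
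\[
M\cdot\eps^{-2((M/C)^r-1)+o(1)}
\]
rounds of random corruption identify a pattern whose attack success rate is within $\eps$ of the optimum in expectation. No non-adaptive exploration schedule does better. Over all budgets $C$, the worst-case non-adaptive complexity at a fixed small $\eps$ is $\exp(M^{r/(r+2)+o(1)})$. If only the success of each attack is observed, polynomially many rounds still suffice for fixed $C/M$ and $\eps$. The results rest on an exact identity: the probability that a random vertex set contains no edge of a hypergraph of rank $r$ is a fixed mixture of the same probabilities for matchings. Our bounds count attack rounds, not offline computation.
\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), several clients hold different features of the same sample. Each sends an embedding to a server, whose top model makes the prediction. An adversary who controls some of the channels can alter these embeddings to create adversarial examples (AEs). Its attack success rate (ASR) depends heavily on which channels it holds.

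\citet{yao} posed the problem of learning the best $C$ out of $M$ channels while attacking, and called it corruption pattern selection (CPS). They treat the $N=\binom MC$ patterns as the arms of a bandit, and identify the size of $N$ as the main obstacle. Their algorithm E-TS prunes arms, but its analysis assumes that every arm is first pulled twice. When a constant fraction of the clients can be corrupted, this takes $e^{\Theta(M)}$ rounds.

The obstacle is present even in the simplest case, where a pattern succeeds if one of its clients can flip the sample alone. This is the Best-of-$K$ bandit. The usual ways to avoid enumeration are to accept a $(1-1/e)$ fraction of the optimum \citep{streeter} or to assume independent arms \citep{chen}. Clients in VFL describe the same sample, so they are not independent. For dependent arms, identifying the best subset exactly can require considering essentially all subsets \citep{sjr}.

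In this paper, we show that the obstacle largely disappears once an additive error $\eps$ is allowed. We study attacks in which every success is due to at most $r$ of the corrupted clients. These clients may change from sample to sample, and we assume nothing else about the model or the data distribution. The groups that can flip a sample form a hypergraph $H$ with edges of size at most $r$. Our main tool (Theorem~\ref{thm:mix}) is that every such $H$ has a random integer $K$ with
\[
\Pr[\text{a $p$-random set contains no edge of }H]=\E\,(1-p^r)^K\qquad\text{for all }p\in[0,1].
\]
The right side is the same probability for $K$ disjoint edges of size $r$. All overlaps between groups are thus absorbed into one integer, and subsampling the clients thins that integer binomially. This reduces CPS to lossy population recovery \citep{ms,psw}, and lets one random pattern inform the estimates of all patterns at once.

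For fixed $r$ and $\alpha=C/M\le1/2$, we prove the following. In the first two items, the adversary sees which groups of corrupted clients can flip the sample.
\begin{itemize}
\item For $\alpha$ bounded below, small $\eps$ and $M\gg\log(1/\eps)$, the number of non-adaptive rounds that is necessary and sufficient is $M\eps^{-2(\alpha^{-r}-1)+o(1)}$ (Theorem~\ref{thm:sharp}). This is linear in $M$, whereas $N$ is exponential in $M$.
\item For a fixed small $\eps$ and $C\ge\log(1/\eps)$, the logarithm of that number is $\min\{C^{r/(r+1)},(M/C)^r\}$ up to a factor $O(\log M)$ (Theorem~\ref{thm:all}). The hardest budgets are therefore near $M^{(r+1)/(r+2)}$, although $N$ is largest at $M/2$.
\item With only the ASR feedback of \citet{yao}, polynomially many rounds suffice for fixed $\alpha$ and $\eps$ (Theorem~\ref{thm:asr}).
\end{itemize}
We also treat attacks that use all corrupted clients against an additive top model, with a slack in the margin (Corollary~\ref{cor:dense}). Our lower bounds apply to non-adaptive exploration only, and we do not determine the optimal adaptive complexity.

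\section{Preliminaries}
{\bf VFL inference.} Client $m\in[M]$ uploads an embedding $\boldsymbol h_m$, and the server broadcasts $\boldsymbol f_0([\boldsymbol h_1,\dots,\boldsymbol h_M])$. As in \citet{yao}, a sample may be queried repeatedly. Samples are i.i.d., but the embeddings of one sample may have any joint law. Each round contains one fresh sample; with batches, our bounds count samples.

{\bf Hypergraphs.} A hypergraph of rank at most $r$ is a finite family $H$ of sets, called edges, each of size at most $r$. We write $H[S]=\{e\in H:e\subseteq S\}$. The $p$-random subset $S_p$ keeps each element of $S$ independently with probability $p$. For any finite $S$ containing all edges, put
\[
g_H(p)=\Pr\big[H[S_p]=\emptyset\big].
\]
This polynomial does not depend on $S$. Logarithms are natural, $0^0=1$, and $\kl$ is the binary relative entropy.

\section{Threat Model}
{\bf Goal of the adversary.} The adversary runs a targeted or untargeted attack using a fixed AE generator, for example the zeroth-order generator of \citet{yao}. A nonempty group of at most $r$ clients is \emph{vulnerable} for a sample if the generator succeeds when it perturbs only that group. The vulnerable groups form a random hypergraph $H$ on $[M]$. An \emph{instance} is an arbitrary law of $H$.

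{\bf Capability of the adversary.} In each round, before seeing the sample, the adversary corrupts a set $S$ of at most $C\le M/2$ clients. The \emph{$r$-sparse attack} tries the groups of at most $r$ clients in $S$. It succeeds exactly when $H[S]\ne\emptyset$. The same description covers any attack whose success is monotone in $S$ and whose minimal successful sets are nonempty and have size at most $r$.

{\bf Metric.} The ASR of a set $S$ is $\mu(S)=\Pr[H[S]\ne\emptyset]$. A \emph{pattern} is a set of exactly $C$ clients, and $\mu^*$ is the largest ASR of a pattern.

{\bf Feedback.} Under \emph{group feedback}, the adversary observes $H[S]$. This needs a per-sample query limit that allows $\sum_{j=1}^r\binom Cj$ runs of the generator. Under \emph{ASR feedback}, it observes only whether the attack succeeded.

\begin{remark}
Every instance arises from some VFL system. Let each embedding consist of a binary description of $H$ and a flag coordinate equal to zero, and allow perturbations of a fixed positive radius below $1/2$ in each coordinate. The top model reads $H$ by rounding. It changes its prediction when all flags on some edge are positive.
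\end{remark}

\section{Problem Definition}
The adversary explores for $n$ rounds and then recommends a pattern $\hat S$. The procedure is \emph{$\eps$-optimal} if
\[
\E[\mu^*-\mu(\hat S)]\le\eps\qquad\text{on every instance.}
\]
It is \emph{non-adaptive} if the $n$ exploration sets are chosen in advance, possibly at random. Let $n^*=n^*(M,C,r,\eps)$ be the least $n$ for which a non-adaptive $\eps$-optimal procedure exists under group feedback. The regret of playing $S^1,\dots,S^T$ is $R(T)=\sum_{t\le T}(\mu^*-\mu(S^t))$. Throughout,
\[
\alpha=C/M,\qquad N=\tbinom MC,\qquad \ell=\log(1/\eps).
\]
Some restriction on $r$ is necessary. If $H$ consists of one hidden edge of size $C$, then even an adaptive adversary needs $\Omega(N)$ rounds to find it.

\section{Methodology}
We first replace a hypergraph by an integer. We then estimate the probability that this integer is zero from a thinned copy of it.

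\subsection{Reduction to a mixture of matchings}
\begin{theorem}[Mixture of matchings]\label{thm:mix}
Let $H$ have nonempty edges and rank at most $r$. There is a random variable $K_H\in\{0,1,2,\dots\}$, unique in law for the given $r$, such that
\begin{equation}\label{eq:mix}
g_H(p)=\E\,(1-p^r)^{K_H}\qquad\text{for all }p\in[0,1].
\end{equation}
Moreover, $\Pr[K_H=0]=\one\{H=\emptyset\}$. For every finite set $S$ and $u\in[0,1]$, the law of $K_{H[S_u]}$, averaged over $S_u$, is that of $\Bin(K_{H[S]},u^r)$.
\end{theorem}
\begin{proof}[Proof sketch]
The derivative of $g_H$ counts pivotal vertices. A vertex is pivotal only if the rest of some edge is present. The probability of this event pays for the factor $p^{1-r}$ produced by differentiating in $z=1-p^r$. What remains is again the probability of avoiding a hypergraph of rank at most $r$, so the argument can be iterated. Appendix~\ref{app:mix} has the full proof.
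\end{proof}
For example, a triangle with $r=2$ has $g_H(p)=1-3p^2+2p^3=\frac34z^2+\frac18z^3+\cdots$. In the language of Boolean functions, the threshold curve of every nonconstant monotone DNF of width $r$ is a convex combination of the curves of tribes functions of width $r$.

\subsection{Random corruption with extrapolation}
Let $L_k(y)=\sum_{i\le k}\binom ki(-y)^i/i!$ be the $k$th Laguerre polynomial.
\begin{definition}[Score of a hypergraph]
For $u,\eps\in(0,1/2]$, put $Y=2\log(16/\eps)$ and
\[
\psi(k)=\int_0^Ye^{-y}L_k(y/u^r)\,dy,\qquad \varphi(H)=\sum_{k\ge0}\Pr[K_H=k]\,\psi(k),\qquad B=Y\,(16/\eps)^{u^{-r}-2}.
\]
\end{definition}
\begin{lemma}[Extrapolation]\label{lem:score}
For every $H$ as in Theorem~\ref{thm:mix} and every finite set $S$, we have $|\varphi(H)|\le B$ and
\[
\big|\E\,\varphi(H[S_u])-\one\{H[S]=\emptyset\}\big|\le\eps/8 .
\]
\end{lemma}
Neither bound depends on the number of clients or edges. A random pattern $V$ meets any fixed pattern $S$ in a random subset. When this subset is large enough, it can be used to simulate $S_u$. Algorithm~\ref{alg} does this for all $S$ from the same observations.

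\begin{algorithm}[ht]
\caption{Random corruption with extrapolation (RCE)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} number of rounds $n$, parameters $u,\eps\in(0,1/2]$, and an integer $0\le d\le C$.
\FOR{$t=1,\dots,n$}
\STATE Corrupt an independent uniformly random pattern $V_t$ and record $H_t[V_t]$.
\ENDFOR
\STATE Let $q=\Pr[|V_1\cap S|\ge d]$, which is the same for every pattern $S$.
\STATE For each pattern $S$ and round $t$, set $Z_t(S)=0$ if $|V_t\cap S|<d$. Otherwise set
\[
Z_t(S)=\frac1q\sum_{j=0}^d\Pr[\Bin(C,u)=j]\ \operatorname*{avg}_{R\subseteq V_t\cap S,\ |R|=j}\varphi(H_t[R]).
\]
\STATE Output a pattern $\hat S$ maximizing $\hat\mu(S)=1-\frac1n\sum_tZ_t(S)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The last two steps enumerate patterns offline and use no queries. For general $C$, efficient optimization cannot be expected: for $r=1$ and a known instance, the task is maximum coverage \citep{feige}.
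\end{remark}

\begin{remark}
Lemma~\ref{lem:score} also applies outside VFL. Let $X$ be any random binary string, and let $f$ be any DNF of width $r$ with nonempty terms, monotone or not. Take the edges of $H$ to be the variable sets of the terms that $X$ satisfies. If each bit is revealed independently with a fixed probability $u\le1/2$, then $O(\ell^2\eps^{-2(u^{-r}-1)})$ samples estimate $\Pr[f(X)=1]$ with expected error $\eps$, whatever the size of $f$.
\end{remark}

\section{Sample Complexity and Regret Analysis}
We state two lemmas and derive the main bounds from them. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Uniform estimation]\label{lem:upper}
Suppose that
\begin{equation}\label{eq:cond}
B\Pr[\Bin(C,u)>d]\le\frac\eps8\qquad\text{and}\qquad n\ge\frac{32B^2\log(2N)}{q^2\eps^2}.
\end{equation}
Then $\E\max_S|\hat\mu(S)-\mu(S)|\le\eps/2$, where $S$ ranges over all patterns. In particular, RCE is $\eps$-optimal.
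\end{lemma}

\begin{lemma}[Non-adaptive lower bound]\label{lem:lower}
Let $\eps$ be sufficiently small in terms of $r$, and put $a=\ell-4\log\ell$. For every integer $1\le b\le C$ and every $u\in(\alpha,1)$,
\[
n^*\ge\frac C{4b}\exp\Big(\min\big\{2a(u^{-r}-1),\ b\,\kl(u,\alpha)\big\}\Big).
\]
\end{lemma}

\begin{theorem}[A constant fraction of corrupted clients]\label{thm:sharp}
Fix $r\ge1$, $\alpha_0\in(0,1/2]$ and $\eta>0$. There are $A,\eps_0>0$ such that, whenever $\alpha_0\le\alpha\le1/2$, $\eps\le\eps_0$ and $M\ge A\ell$,
\[
M\eps^{-\theta+\eta}\ \le\ n^*\ \le\ M\eps^{-\theta-\eta},\qquad\text{where }\theta=2(\alpha^{-r}-1).
\]
The upper bound is attained by RCE.
\end{theorem}

\begin{theorem}[General budgets]\label{thm:all}
Fix $r\ge1$. There are $c,A,\eps_0>0$ such that, whenever $C\le M/2$ and $e^{-C}\le\eps\le\eps_0$,
\[
e^{c\Psi}\le n^*\le M^{A\Psi},\qquad\text{where }\Psi=\min\big\{C^{r/(r+1)}\ell^{1/(r+1)},\ \ell\,(M/C)^r\big\}.
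\]
For each fixed $\eps\le\eps_0$, it follows that $\max_{C\le M/2}n^*=\exp(M^{r/(r+2)+o(1)})$.
\end{theorem}

\begin{proof}[Proof sketch]
For Theorem~\ref{thm:sharp}, take $u$ just below $\alpha$ in Lemma~\ref{lem:upper} and just above $\alpha$ in Lemma~\ref{lem:lower}. When $\alpha$ is small, it pays to use larger and rarer overlaps, of size about $uC$. Extrapolating from them costs $\exp(O(\ell u^{-r}))$. Balancing $uC$ against $\ell u^{-r}$ gives the first term of $\Psi$.
\end{proof}

\begin{corollary}[Regret]\label{cor:regret}
Fix $r,\alpha_0,\eta$ as in Theorem~\ref{thm:sharp}, and assume group feedback and $\alpha_0\le\alpha\le1/2$. There is a constant $A'$ such that, for $A'M\le T\le e^{M/A'}$, running RCE and then playing $\hat S$ gives
\[
\E[R(T)]\le2T\,(M/T)^{1/(\theta+\eta+1)}.
\]
\end{corollary}
The regret per round is therefore small once $T$ is a large multiple of $M$, long before each pattern could be tried once. Enumeration can also be avoided under the weaker feedback.

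\begin{theorem}[ASR feedback]\label{thm:asr}
Under ASR feedback, there are non-adaptive $\eps$-optimal procedures with the following numbers of rounds.
\begin{enumerate}
\item[(a)] $M^{O(C^{r/(r+1)}\ell^{1/(r+1)})}$, for $C\le M/2$ and $e^{-C}\le\eps\le1/2$.
\item[(b)] $O(M^{3d}\log M)$, for fixed $r$, $\alpha_0$ and $\eps\le1/2$, and for $\alpha_0\le\alpha\le1/2$. Here $\lambda=\eps\alpha_0/(16r)$ and $d=\lceil\lambda^{-r}\log(16/(\eps\lambda^r))\rceil$ do not depend on $M$.
\end{enumerate}
\end{theorem}

Finally, consider attacks that combine all corrupted clients. Suppose each sample has weights $w_e\ge0$ on the nonempty groups of size at most $r$, with any joint law. Corrupting $S$ reveals the weights inside $S$, and succeeds exactly when $W(S)=\sum_{e\subseteq S}w_e\ge1$. For $r=1$, this describes an exact attack on a binary top model that adds per-client logits, with a separate perturbation budget for each client. There, $w_{\{m\}}$ is the fraction of the sample's margin that client $m$ can remove.

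\begin{corollary}[Additive attacks]\label{cor:dense}
Fix $r$, $\alpha_0$ and $\gamma>0$. There is a constant $A$ such that, for $\alpha_0\le\alpha\le1/2$, $\eps\le1/2$ and $M\ge A\ell$, at most $M\eps^{-A}$ rounds of random corruption yield a pattern $\hat S$ that satisfies, on a fresh sample,
\[
\Pr[W(\hat S)\ge1]\ \ge\ \max_{|S|=C}\Pr[W(S)\ge1+\gamma]-\eps .
\]
\end{corollary}

\section{Related work}
{\bf Bandits over subsets.} The CPS problem and the random corruption baseline are due to \citet{yao}. Efficient exploration over subsets has been obtained with an approximation factor \citep{streeter}, with independent arms \citep{chen}, or with a consistent ordering of the arms \citep{dart}. The lower bound of \citet{sjr} for dependent arms uses a gap that is exponentially small in $C$, so it is compatible with our results. For $r=1$, the function $\mu$ is a coverage function. Theorem~\ref{thm:asr}(b) then contrasts with general monotone submodular functions, which cannot be maximized to arbitrary constant accuracy with polynomially many value queries even when $C=M/2$ \citep{fss}.

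{\bf Population recovery.} Lossy population recovery was introduced by \citet{drwy} and solved in polynomial time by \citet{ms}. Sharp bounds are due to \citet{psw} and \citet{dos}. The exponent $2(1/w-1)$ for estimating $\Pr[K=0]$ from copies of $\Bin(K,w)$, with $w\le1/2$, is that of \citet{psw}. Our Lemma~\ref{lem:priors} adapts their complex-analytic construction, and for $r=1$ the upper bound in Theorem~\ref{thm:sharp} is essentially an application of their result. Our additions are Theorem~\ref{thm:mix}, which handles overlapping groups with no loss in the exponent, the matching bounds for choosing a pattern, and the results for ASR feedback and additive attacks. We know of no earlier statement of Theorem~\ref{thm:mix}.

{\bf Polynomial approximation.} For $r=1$, Theorem~\ref{thm:asr}(a) amounts to approximate inclusion--exclusion \citep{ln,kls}. The exponent $r/(r+1)$ is familiar from quantum walks \citep{ambainis} and from the approximate degree of DNFs of width $r$ \citep{sherstov}. Those approximating polynomials may depend on the formula. Here the hypergraph is random and unknown, so we need a single linear extrapolation rule that works for all hypergraphs.

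\section{Conclusion}
For sparse attacks, the number of corruption patterns does not govern the cost of finding a good one. When a constant fraction of the clients can be corrupted, a fixed accuracy takes $O(M)$ rounds under group feedback and polynomially many rounds under ASR feedback, for every top model and data distribution. Under group feedback, random corruption attains the best exponent of $1/\eps$ among non-adaptive schedules. How far adaptive exploration can lower that exponent remains open.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}
Within this proof, auxiliary hypergraphs $H'$ may contain the empty edge, in which case $g_{H'}\equiv0$. Let $\mathcal K$ be the cone of finite nonnegative combinations of the functions $p^{-j}g_{H'}(p)$ on $(0,1]$, where $j\ge0$ is an integer and $H'$ has rank at most $r$. Every function in $\mathcal K$ is nonnegative. Define
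\[
D=-\frac{1}{r\,p^{r-1}}\,\frac d{dp}.
\]
We claim that $D\mathcal K\subseteq\mathcal K$. The operator $D$ obeys the product rule, and $Dp^{-j}=(j/r)p^{-j-r}$. So it suffices to show that $Dg_{H'}\in\mathcal K$.

Let $S$ be a ground set for $H'$. Give each vertex its own inclusion probability and differentiate in each of them. This gives the Margulis--Russo formula
\[
-g_{H'}'(p)=\sum_{v\in S}\Pr\big[H'[R]=\emptyset,\ H'[R\cup\{v\}]\ne\emptyset\big],\qquad R=(S\setminus\{v\})_p .
\]
Fix $v$, and list the edges containing it as $e_1,\dots,e_m$. Split the event according to the first $i$ with $e_i\setminus\{v\}\subseteq R$. The $i$th part says that
\begin{itemize}
\item $R$ contains $e_i\setminus\{v\}$;
\item $R$ contains no edge that avoids $v$, and no set $e_k\setminus\{v\}$ with $k<i$.
\end{itemize}
The first condition has probability $p^{|e_i|-1}$. Given the first, the second says that the $p$-random set $R\setminus e_i$ contains no edge of
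\[
H_{v,i}=\{e\setminus e_i:e\in H',\ v\notin e\}\cup\{e_k\setminus e_i:k<i\}.
\]
This hypergraph has rank at most $r$. Since $|e_i|\le r$,
\[
Dg_{H'}=\frac1r\sum_v\sum_ip^{|e_i|-r}g_{H_{v,i}}\in\mathcal K,
\]
which proves the claim.

The function $G(z)=g_H((1-z)^{1/r})$ is analytic for $|z|<1$. Under $z=1-p^r$, the derivative $d/dz$ becomes $D$. The Taylor coefficients of $G$ at zero are therefore $a_k=(D^kg_H)(1)/k!\ge0$. Letting $z\uparrow1$ gives $\sum_ka_k=g_H(0)=1$, because the edges of $H$ are nonempty. Setting $\Pr[K_H=k]=a_k$ proves \eqref{eq:mix}. The law is unique because $G$ is its generating function. Also, $a_0=g_H(1)=\one\{H=\emptyset\}$.

Finally, a $p$-random subset of $S_u$ is a $up$-random subset of $S$. Hence, with $z=1-p^r$,
\[
\E\,z^{K_{H[S_u]}}=\E\,g_{H[S_u]}(p)=g_{H[S]}(up)=\E\,(1-u^r+u^rz)^{K_{H[S]}}.
\]
The right side is the generating function of $\Bin(K_{H[S]},u^r)$. \qed

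\section{Proofs of the sample complexity and regret bounds}\label{app:proofs}
We use three standard facts.
\begin{fact}[\citealp{szego}, (5.1.1) and (7.21.3)]\label{f:lag}
We have $\int_0^\infty e^{-y}L_k(y)\,dy=\one\{k=0\}$, and $|L_k(y)|\le e^{y/2}$ for $y\ge0$.
\end{fact}
\begin{fact}[\citealp{hoeffding}]\label{f:tail}
Let $X$ be binomial or hypergeometric with $m$ draws and mean $mp$. Then $\Pr[X\ge um]\le e^{-m\kl(u,p)}$ for $u\ge p$, and $\Pr[X\le um]\le e^{-m\kl(u,p)}$ for $u\le p$. Here $\kl(u,p)\ge2(u-p)^2$. Also, $\Pr[X\ge2mp]\le e^{-mp/3}$ and $\Pr[X\le mp/2]\le e^{-mp/8}$.
\end{fact}
\begin{fact}[Maximal inequality]\label{f:max}
Consider $m$ averages, each of $n$ independent variables in $[-b,b]$. Their largest absolute deviation from their means has expectation at most $b\sqrt{2\log(2m)/n}$.
\end{fact}

\subsection{The estimator}
{\bf Proof of Lemma~\ref{lem:score}.} Put $w=u^r\le1/2$. By Fact~\ref{f:lag},
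\[
|\psi(k)|\le\int_0^Ye^{y(1/(2w)-1)}dy\le Ye^{Y(1/(2w)-1)}=B.
\]
If $J\sim\Bin(k,w)$, then $\E\binom Ji=\binom kiw^i$, so $\E L_J(y/w)=L_k(y)$. Using Fact~\ref{f:lag} again,
\[
|\E\psi(J)-\one\{k=0\}|\le\int_Y^\infty e^{-y/2}dy=\eps/8.
\]
Average over $k=K_{H[S]}$ and apply Theorem~\ref{thm:mix}. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:upper}.} Condition on $|V_t\cap S|\ge d$, and let $j\le d$. By symmetry, a uniform $j$-subset of $V_t\cap S$ is a uniform $j$-subset of $S$, independent of $H_t$. Thus
\[
\E Z_t(S)=\Phi(S):=\E\big[\varphi(H[S_u])\,\one\{|S_u|\le d\}\big].
\]
Lemma~\ref{lem:score} and the first condition in \eqref{eq:cond} give
\begin{equation}\label{eq:bias}
|\Phi(S)-(1-\mu(S))|\le\eps/4 .
\end{equation}
Since $|Z_t(S)|\le B/q$, Fact~\ref{f:max} and the second condition bound the expected largest sampling error by $\eps/4$. Finally, $\mu^*-\mu(\hat S)\le2\max_S|\hat\mu(S)-\mu(S)|$. \qed

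\subsection{The lower bound}
For a summable sequence $\nu$ and $w\in(0,1]$, define its thinning by $\nu^w(j)=\sum_k\nu(k)\Pr[\Bin(k,w)=j]$.

\begin{lemma}[Two laws with close thinnings]\label{lem:priors}
There is an absolute constant $c>0$ with the following property. For every $a\ge1$, there are laws $\nu_+,\nu_-$ on the nonnegative integers, with means at most $1$, such that
\[
\Delta:=\nu_-(0)-\nu_+(0)\ge ca^{-3}e^{-a},\qquad \mathrm{KL}(\nu_\pm^w\,\|\,\nu_\mp^w)\le2e^{-2a(1/w-1)}\quad\text{for all }w\in(0,1].
\]
\end{lemma}
\begin{proof}
Let $f(z)=(1-z)^6e^{-2a/(1-z)}=\sum_kh(k)z^k$ and $f_w(z)=f(1-w+wz)$. For $|z|<1$, the number $y=w(1-z)$ satisfies $|y|\le2w$ and $\operatorname{Re}(1/y)\ge1/(2w)$. The third derivative of $y^6e^{-2a/y}$ is $e^{-2a/y}$ times a fixed homogeneous cubic in $a$ and $y$. Hence $|f_w|$ and $|f_w'''|$ are both $O(a^3w^3e^{-a/w})$ on the unit disc. By Cauchy's estimate, the $j$th coefficient of $f_w$ is
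\[
O\big(a^3w^3e^{-a/w}(j+1)^{-3}\big).
\]
The case $w=1$ shows that $h$ is summable. It follows that $f_w$ has coefficients $h^w(j)$, and that $\sum_kh(k)=\lim_{z\uparrow1}f(z)=0$. Also, $h(0)=e^{-2a}$.

Let $\pi(k)=(k+1)^{-3}/\zeta(3)$. This law has mean $\zeta(2)/\zeta(3)-1<1/2$. Let $X$ be the time of the $(j+1)$st success in independent trials with success probability $w$. Then $\E X=(j+1)/w$, and Jensen's inequality gives
\[
\pi^w(j)=\frac{\E X^{-3}}{w\,\zeta(3)}\ge\frac{w^2}{\zeta(3)(j+1)^3}.
\]
So $|h^w(j)|\le A_0a^3e^{-a/w}\pi^w(j)$ for an absolute constant $A_0$. Define
\[
\nu_\pm=\pi\mp\frac{e^a}{2A_0a^3}\,h .
\]
Then $\nu_\pm^w(j)=\pi^w(j)(1\mp\xi_j)$, where $|\xi_j|\le\frac12e^{-a(1/w-1)}\le\frac12$. The case $w=1$ shows that $\nu_\pm$ are probability laws with means below $3/4$. We have $\Delta=e^{-a}/(A_0a^3)$. Finally, each relative entropy is at most the corresponding $\chi^2$ divergence, which is at most $8\sup_j\xi_j^2$.
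\end{proof}

\noindent
{\bf Proof of Lemma~\ref{lem:lower}.} Put $\kappa=1/(8r)$ and take $\nu_\pm$ from Lemma~\ref{lem:priors}. Our choice of $a$ gives $\Delta\ge c\ell\eps$, so $\kappa\Delta/4>\eps$ when $\eps$ is small.

\emph{The instances.} Write $C=\sum_im_i$ with $b\le m_i<2b$. Choose pairwise disjoint sets $W_i^+,W_i^-\subseteq[M]$, each of size $m_i$, uniformly at random. This is possible because $2C\le M$. Choose independent uniform signs $\sigma_i$. These choices fix an instance, in which a sample picks a block $i$ with probability $m_i/C$ and then has one of the following types.
\begin{itemize}
\item With probability $1/2$, $H$ consists of two singletons, drawn independently and uniformly from $W_i^+$ and $W_i^-$.
\item For each sign $s$, with probability $\kappa$, draw $K\sim\nu_{s\sigma_i}$. Then $H$ consists of $K$ independent edges, each the set of values of $r$ uniform draws with replacement from $W_i^s$.
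\item With the remaining probability, $H=\emptyset$.
\end{itemize}

\emph{A good pattern reveals the signs.} Let $\Gamma_\pm(x)=1-\E_{K\sim\nu_\pm}(1-x^r)^K$. These functions vanish at $0$, are $r$-Lipschitz on $[0,1]$, and satisfy $\Gamma_+(1)-\Gamma_-(1)=\Delta$. For a pattern $S$, put $x_i^s=|S\cap W_i^s|/m_i$. Then
\[
\mu(S)=\sum_i\frac{m_i}C\Big[\frac{x_i^++x_i^--x_i^+x_i^-}2+\kappa\sum_s\Gamma_{s\sigma_i}(x_i^s)\Big].
\]
The budget gives $\sum_i(m_i/C)(x_i^++x_i^-)\le1$. Therefore
\[
\mu(S)\le\frac14+\sum_i\frac{m_i}C\Big[\frac{x_i^++x_i^--2x_i^+x_i^-}4+\kappa\sum_s\Gamma_{s\sigma_i}(x_i^s)\Big].
\]
Let $\hat\sigma_i$ be a sign $s$ maximizing $x_i^s$. Put $y=1-x_i^{\hat\sigma_i}$ and $y'=x_i^{-\hat\sigma_i}$, so that $y+y'\le1$ and $2yy'\le(y+y')/2$. The first term in the last bracket equals
\[
\frac{1-y-y'+2yy'}4\le\frac14-\frac{y+y'}8 .
\]
The second is at most $\kappa\Gamma_{\hat\sigma_i\sigma_i}(1)+(y+y')/8$. Hence $\mu(S)\le\frac12+\kappa\sum_i(m_i/C)\Gamma_{\hat\sigma_i\sigma_i}(1)$. The pattern $\bigcup_iW_i^{\sigma_i}$ has ASR $\frac12+\kappa\Gamma_+(1)$, so
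\begin{equation}\label{eq:gap}
\mu^*-\mu(S)\ge\kappa\Delta\sum_i\frac{m_i}C\one\{\hat\sigma_i\ne\sigma_i\}.
\end{equation}

\emph{The signs are hard to learn.} Condition on the exploration sets $V_1,\dots,V_n$. They are independent of the instance; this is the only use of non-adaptivity. Fix $i$. After exploration, reveal all the sets $W_j^s$, all signs other than $\sigma_i$, and the block and type of every sample, including its side $s$.

Only samples of the second type in block $i$ carry information about $\sigma_i$. For such a sample in round $t$, the number of drawn edges that lie inside $V_t$ has law $\nu^w_{s\sigma_i}$, where $w=(|V_t\cap W_i^s|/m_i)^r$. Given this number, the law of those edges does not depend on $\sigma_i$. By Lemma~\ref{lem:priors}, the sample contributes at most $2e^{-2a(1/w-1)}$ to the relative entropy between the cases $\sigma_i=+$ and $\sigma_i=-$. It contributes nothing if $w=0$.

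Since $W_i^s$ is uniform and $|V_t|\le\alpha M$, Fact~\ref{f:tail} gives $\Pr[w>u^r]\le e^{-b\kl(u,\alpha)}$. Let $E$ be the minimum in the statement of the lemma. By the chain rule, the total relative entropy is at most
\[
n\cdot\frac{2b}C\cdot2\kappa\cdot2\big(e^{-2a(u^{-r}-1)}+e^{-b\kl(u,\alpha)}\big)\le\frac{2nb}Ce^{-E}.
\]
If $n\le Ce^E/(4b)$, this is at most $1/2$. By Pinsker's inequality, every guess of $\sigma_i$ then errs with probability at least $1/4$. By \eqref{eq:gap}, the expected gap, averaged over the instances, is at least $\kappa\Delta/4>\eps$. \qed

\subsection{Proofs of the theorems and corollaries}
{\bf Proof of Theorem~\ref{thm:sharp}.} Choose $s\in(0,\alpha_0/4)$ so small that $|2(u^{-r}-1)-\theta|\le\eta/2$ whenever $\alpha\in[\alpha_0,1/2]$ and $|u-\alpha|\le2s$. Constants below depend on $r,\alpha_0,\eta$.

For the upper bound, run RCE with $u=\alpha-2s$ and $d=\lfloor(\alpha-s)C\rfloor$. By Fact~\ref{f:tail}, both $\Pr[\Bin(C,u)>d]$ and $1-q$ are at most $e^{-2s^2C}$. We have $\log(8B/\eps)=O(\ell)$ and $C\ge\alpha_0A\ell$. For large $A$, the first condition in \eqref{eq:cond} therefore holds, and $q\ge1/2$. Since $\log(2N)=O(M)$, the second condition holds for some
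\[
n=O\big(M\ell^2\eps^{-2(u^{-r}-1)}\big).
\]
This is at most $M\eps^{-\theta-\eta}$ for small $\eps$.

For the lower bound, apply Lemma~\ref{lem:lower} with $u=\alpha+s$ and $b=\lceil\ell\alpha_0^{-r}/s^2\rceil$. For large $A$ we have $b\le C$. Also, $b\kl(u,\alpha)\ge2\ell\alpha_0^{-r}\ge2a(u^{-r}-1)$. Thus $n^*=\Omega\big((M/\ell)e^{a(\theta-\eta/2)}\big)$. Since $a=\ell-4\log\ell$, this is at least $M\eps^{-\theta+\eta}$ for small $\eps$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:asr}(a).} Put
\[
d_0=C^{r/(r+1)}\ell^{1/(r+1)},\qquad u_0=(15\ell/C)^{1/(r+1)}.
\]
Then $\ell\le d_0\le u_0C\le4d_0$. For $\eps\le1/2$ we have $Y\le16/\eps\le\eps^{-5}$. Hence, for $u_0\le u\le1/2$,
\begin{equation}\label{eq:B}
8B/\eps\le e^{5\ell u^{-r}}\le e^{uC/3}.
\end{equation}
By Fact~\ref{f:tail}, the first condition in \eqref{eq:cond} holds for every such $u$, with $d=\lfloor2uC\rfloor$.

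If $u_0>1/2$, then $C<8d_0$. Playing every pattern $O(\eps^{-2}\log(2N))$ times then suffices, and takes $M^{O(d_0)}$ rounds. Otherwise take $u=u_0$, so that $d\le8d_0$ and \eqref{eq:bias} holds.

We show that $\Phi(S)$ is a known linear combination of failure probabilities of small sets. With $p=(1-z)^{1/r}$, the generating function of $K_{H[R]}$ is
\[
\sum_{R'\subseteq R}p^{|R'|}(1-p)^{|R|-|R'|}\,\one\{H[R']=\emptyset\}.
\]
As power series in $z$, the functions $p$ and $1-p$ have absolute coefficient sums $2$ and $1$. Since $|\psi|\le B$, the score $\varphi(H[R])$ is a linear combination of the indicators $\one\{H[R']=\emptyset\}$. Its coefficients do not depend on $H$, and their absolute sum is at most $B\sum_{R'\subseteq R}2^{|R'|}=B3^{|R|}$.

Taking expectations, $\Phi(S)$ is a known combination of the numbers $1-\mu(R')$ with $|R'|\le d$, with absolute coefficient sum at most $B3^d$. Play each of these at most $(M+1)^d$ sets $O((B3^d/\eps)^2d\log M)$ times. By Fact~\ref{f:max}, this estimates all $\Phi(S)$ with expected largest error at most $\eps/4$. By \eqref{eq:bias}, a pattern minimizing the estimate is $\eps$-optimal. By \eqref{eq:B}, the number of rounds is $M^{O(d_0)}$. \qed

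\medskip\noindent
{\bf Proof of Theorem~\ref{thm:all}.} Constants here depend on $r$. Group feedback determines ASR feedback, so the previous proof gives $n^*\le M^{O(d_0)}$. If $\alpha<4u_0$, then $\ell\alpha^{-r}=\Omega(d_0)$, and the upper bound follows.

Otherwise, run RCE with $u=\alpha/4\ge u_0$ and $d=\lfloor\alpha C/2\rfloor$. Since $uC\ge15\ell$, Fact~\ref{f:tail} gives $q\ge1/2$. Lemma~\ref{lem:upper} and \eqref{eq:B} give $n^*\le O(M)\exp(10\ell(4/\alpha)^r)$. The smaller of the two bounds is at most $M^{A\Psi}$.

For the lower bound, apply Lemma~\ref{lem:lower} with $b=C$ and
\[
u=\max\big\{\tfrac32\alpha,\ \tfrac34(\ell/C)^{1/(r+1)}\big\}\le\tfrac34 .
\]
Then $\kl(u,\alpha)\ge u\log(u/\alpha)-u+\alpha\ge0.07u$, so $C\kl(u,\alpha)=\Omega(d_0)$. Also, $u^{-r}-1\ge u^{-r}/4$, so $2a(u^{-r}-1)=\Omega(\Psi)$. Thus $n^*\ge\frac14e^{\Omega(\Psi)}$. The factor $\frac14$ is absorbed because $\Psi\ge\ell$ is large.

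For fixed $\eps$, the maximum of $\Psi$ over $C$ has order $M^{r/(r+2)}$, and is attained at $C$ of order $M^{(r+1)/(r+2)}$. Budgets $C<\ell$ need only polynomially many rounds, by enumeration. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:asr}(b).} Constants here depend on $r,\alpha_0,\eps$. We may assume that $M$ is large, since enumeration handles bounded $M$. Put $s=\eps/(8r)$ and $C'=C-\lceil sC\rceil$. Let $U=[M]_\lambda$. Then $\E|U|\le sC/2$, so $\Pr[|U|>sC]=e^{-\Omega(M)}$.

Define $\bar\mu(S)=\E\mu(S\cup U)\ge\mu(S)$. A random $C'$-subset of an optimal pattern loses a given edge of that pattern with probability at most $r(C-C')/C$. Therefore
\begin{equation}\label{eq:drop}
\max_{|S|=C'}\bar\mu(S)\ge\mu^*-\eps/8-r/C .
\end{equation}

Fix $S$, and consider the polynomial $h(y)=1-\E\bar\mu(S_y)$. Condition on $H$ and $U\setminus S$. The attack through $S_y\cup U$ then fails exactly when a $(\lambda+(1-\lambda)y)$-random subset of $S$ contains no edge of
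\[
\{e\cap S:e\in H,\ e\setminus S\subseteq U\}.
\]
If this family contains the empty edge, the failure probability is zero. Otherwise Theorem~\ref{thm:mix} applies. Averaging, we obtain
\[
h(y)=G\big(1-(\lambda+(1-\lambda)y)^r\big),\qquad y\in[0,1],
\]
where $G$ is analytic and bounded by $1$ on the unit disc.

Let $\rho=1-\lambda^r$, and expand $G\big(\frac{\rho-x}{1-\rho x}\big)=\sum_jc_jx^j$. This function is also bounded by $1$ on the disc, so $|c_j|\le1$. At $x=\rho$ it equals $G(0)=1-\bar\mu(S)$. Thus
\[
\Big|1-\bar\mu(S)-\sum_{j\le d}c_j\rho^j\Big|\le\frac{\rho^{d+1}}{1-\rho}\le\frac\eps{16}.
\]
Near zero, the equation $\frac{\rho-x}{1-\rho x}=1-(\lambda+(1-\lambda)y)^r$ defines $y$ as an analytic function of $x$ with $y(0)=0$. So $c_0,\dots,c_d$ are linear combinations of the first $d+1$ coefficients of $h$, with weights depending only on $\lambda$ and $r$. The coefficient of $y^j$ in $h$ is
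\[
\sum_{R\subseteq S,\ |R|=j}\ \sum_{R'\subseteq R}(-1)^{j-|R'|}\big(1-\bar\mu(R')\big).
\]
Hence $1-\bar\mu(S)$ is within $\eps/16$ of a known combination of the numbers $1-\bar\mu(R')$ with $|R'|\le d$, with absolute coefficient sum $O(M^d)$.

Estimate each of these $O(M^d)$ numbers by playing $R'\cup U$, with a fresh $U$ each time, for $O(M^{2d}\log M)$ rounds. If this set exceeds the budget, play the empty set instead. That adds a bias of $e^{-\Omega(M)}$. By Fact~\ref{f:max}, we obtain estimates of all $\bar\mu(S)$ with expected largest error at most $\eps/8$.

Choose the $C'$-set with the largest estimate, add a fresh $U$, and pad the result to size $C$. If the union is too large, output any pattern. By \eqref{eq:drop}, the expected gap is at most $\eps/8+r/C+\eps/4+e^{-\Omega(M)}\le\eps$. \qed

\medskip\noindent
{\bf Proof of Corollary~\ref{cor:regret}.} Take $\eps=(M/T)^{1/(\theta+\eta+1)}$. For large $A'$, the range of $T$ ensures that $\eps\le\eps_0$ and $M\ge A\ell$. Exploration lasts at most $M\eps^{-\theta-\eta}=\eps T$ rounds. Each later round has expected regret at most $\eps$. \qed

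\medskip\noindent
{\bf Proof of Corollary~\ref{cor:dense}.} Let $y_0=(e^{-1}+e^{-1-\gamma})/2$ and $P(y)=\Pr[\Bin(k,y)\le ky_0]$. This is a polynomial of degree at most $k$, with absolute coefficient sum at most $3^k$. By Fact~\ref{f:tail}, a sufficiently large $k=O(\ell)$ gives
\[
\one\{W\ge1+\gamma\}-\eps/8\ \le\ P(e^{-W})\ \le\ \one\{W\ge1\}+\eps/8\qquad\text{for all }W\ge0.
\]
For each $j\le k$, form a hypergraph by including each group $e$ independently with probability $1-e^{-jw_e}$. The failure probability of $S$ in this instance is $\E e^{-jW(S)}$. Its group feedback can be simulated from the observed weights.

Apply RCE to each of these instances, using the same rounds, with accuracy $\eps'=\eps3^{-k}/2$ and the parameters from the proof of Theorem~\ref{thm:sharp} with $\eta=1$. Enlarging $k$ ensures that $\eps'\le\eps_0$. Since $\log(1/\eps')=O(\ell)$, the condition on $M$ holds for large $A$, and at most $M\eps^{-A}$ rounds are used. By Lemma~\ref{lem:upper}, the combined estimates of $\E P(e^{-W(S)})$ have expected largest error at most $\eps/4$. Maximizing them loses at most $\eps/2$, and the two inequalities above lose another $\eps/4$. \qed

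\end{document}
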